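# Non-Metric Medians at Optimal Cost with Packing Violation ln r − ln ln ln r + O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time algorithm for the $s$-median problem with arbitrary nonnegative costs. For $n\ge16s$ clients, its solution costs no more than the best solution with $s$ medians, and with high probability it has at most $s(\ln(n/s)-\ln\ln\ln(n/s)+O(1))$ medians. The best previous factor was $1+2\ln(n/s)$. The new factor lies below the greedy set cover factor $1+\ln(n/s)$ by an unbounded amount. The result extends to medians with arbitrary positive weights: if each median can serve at most $\Delta\ge16$ clients, the weight budget is exceeded by a factor of at most $\ln\Delta-\ln\ln\ln\Delta+O(1)$, again with no loss in cost. We obtain the same factor, in expectation, for the fixed-cost median problem and for weighted set cover. All guarantees hold against the linear program relaxation.

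## 1 Introduction

This paper concerns the following 0-1 program, in which $I$ is a set of $n$ clients and $J$ is a set of candidate medians:

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to}\quad&\textstyle\sum_j x_{ij}=1, && i\in I,\\
&\textstyle\sum_j w_jy_j\le W,\\
&x_{ij}\le y_j,\quad x_{ij},y_j\in\{0,1\}, && i\in I,\ j\in J.
\end{aligned}\tag{1}
$$

The costs $c_{ij}\in[0,\infty]$ need not be metric, and the weights $w_j$ are positive. This is the *weighted median problem*. The case $w_j=1$, $W=s$ is the *$s$-median problem*. Both contain set cover, so an efficient algorithm with bounded cost ratio must be allowed to violate the packing constraint $\sum_jw_jy_j\le W$.

Lin and Vitter [LiV] came within a factor $1+\epsilon$ of the optimal cost with violation factor $(1+1/\epsilon)(\ln n+1)$. Young [Yoa] lowered the violation to about $\ln(n+n/\epsilon)$. For unit weights, Chrobak et al. [CKN] removed the loss in cost with violation $O(\log n)$, and Young [Yob] then obtained $1+2\ln(n/s)$. He asked whether the constant 2 can be reduced, and whether such a result holds with weights.

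We answer both questions, and we also go below the greedy bound for set cover. Put

$$\rho(r)=\ln r-\ln\ln\ln r\qquad(r\ge16).$$

Our violation factor is $\rho(r)+O(1)$. Here $r\ge16$ is any upper bound on $n/s$ in the unweighted case, or on the number of clients a median can serve in the weighted case. The algorithm has three phases.

**Phase 1** Solve the linear program relaxation of (1).

**Phase 2** [Filter.] Restrict each client to its cheaper medians, and run a short greedy procedure that recovers the cost lost by this restriction. What remains is a weighted set cover problem.

**Phase 3** [Round.] Round the fractional cover in two stages. The first stage samples sets with a correction that keeps strongly correlated elements from accumulating. The second uses the resulting near-independence to cover the last elements at a geometrically decreasing cost per round.

Most of the work is in Phase 3. Section 2 states the results and reduces them to a rounding theorem for set cover, which Section 3 proves. Section 4 lists open questions.

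## 2 The Median Problems

For $F\subseteq J$, let $w(F)=\sum_{j\in F}w_j$ and $\mathrm{cost}(F)=\sum_i\min_{j\in F}c_{ij}$. Medians heavier than $W$ occur in no feasible 0-1 solution, so we discard them. A *fractional solution* satisfies (1) with variables in $[0,1]$ and has finite cost. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 1** *Let $r\ge16$, $0<\delta<1$, and $w_j\le W$ for all $j$. Let $(\widehat x,\widehat y)$ be a fractional solution with $\sum_{i,j}w_j\widehat x_{ij}\le rW$. A randomized algorithm, in time polynomial in the input size and $\ln(1/\delta)$, outputs a set $F$ with*

$$\mathrm{cost}(F)\le\sum_{i,j}c_{ij}\widehat x_{ij}.$$

*With probability at least $1-\delta$, it also satisfies $w(F)\le(\rho(r)+O(1))W$.*

Let $\Delta$ bound the number of clients at finite cost from any one median. Then $\sum_{i,j}w_j\widehat x_{ij}\le\min\{\Delta W,\ n\max_jw_j\}$. Applying Theorem 1 to an optimal fractional solution gives the following.

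**Corollary 1** *For feasible instances, cost at most the optimum can be achieved in randomized polynomial time, with high probability,*

- *with $s(\rho(n/s)+O(1))$ medians in the $s$-median problem, if $n\ge16s$;*
- *with weight $(\rho(\Delta)+O(1))W$ in the weighted median problem, if $\Delta\ge16$.*

Theorem 1 rests on a result about covers. Consider an indexed family of sets $S$ with weights $w_S>0$. A fractional cover $y$ is *exact* if $\sum_{S\ni v}y_S=1$ for every element $v$. We call $y_S$ the *mass* of $S$.

**Theorem 2** *Let $y$ be an exact fractional cover of weight $k=\sum_Sw_Sy_S$, and let $p_v=\sum_{S\ni v}w_Sy_S$. For every integer $L\ge2$, a randomized algorithm, in time polynomial in the input size and $L$, outputs a cover of expected weight at most*

$$(L+O(1))\,k+O\!\left(\frac{e^{-L}}{\ln L}\right)\sum_vp_v .$$

Independent sampling followed by patching gives this bound without the divisor $\ln L$. That divisor is the source of the improvement.

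Exactness is no restriction. Suppose that $S$ has mass $z_S$ and that each $v\in S$ is to receive mass $x_{vS}\le z_S$ from it. Replace $S$ by its nonempty level sets $\{v:x_{vS}\ge\alpha\}$, for $0<\alpha\le z_S$. Give each one the length of its range of $\alpha$ as its mass. We call this operation *splitting* and the level sets *parts*. Choosing a part means choosing $S$.

If all sets have size at most $\Delta$, then $\sum_vp_v\le\Delta k$, and we may take $L=\lceil\rho(\Delta)\rceil$.

**Corollary 2** *For weighted set cover with sets of size at most $\Delta\ge16$, a randomized polynomial-time algorithm finds a cover of expected weight at most $\rho(\Delta)+O(1)$ times the fractional optimum.*

The greedy algorithm has ratio $H_\Delta=\ln\Delta+O(1)$ [Joh, Lov, Chv]. The best published refinements in terms of $\Delta$ subtract about $0.64$ for unit weights [FuY] and $\Omega(\log^2\Delta/\Delta)$ for general weights [GLL]. Slavík's bound $\ln n-\ln\ln n+O(1)$ for unweighted set cover [Sla] remains better than ours when the optimum is very small.

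Our methods draw on several earlier ones. Phase 2 combines the filtering of [LiV] with a capped-cost greedy potential of the kind used in [Yoa, Yob]. The second stage of Phase 3 is related to nibble arguments, especially the fractional version of Kahn [Kah] and the covers with logarithmic edge size of Alon, Bollobás, Kim, and Vu [ABK]. Those results assume small codegrees, whereas Theorem 2 makes no such assumption.

### 2.1 Filtering

We now derive Theorem 1 from Theorem 2. Since $\sum_{i,j}w_j\widehat x_{ij}\le nW$ and $\rho$ is increasing, we may assume $r\le\max\{n,16\}$. Set $\epsilon=1/\ln r$ and $k=W/(1-\epsilon)$.

For each client $i$, keep the cheapest $1-\epsilon$ of its fractional assignment, and let $d_i$ be the largest cost kept. Divide the kept assignment and $\widehat y$ by $1-\epsilon$ to obtain $(\widetilde x,\widetilde y)$. Let $\widehat C$ and $\widetilde C$ be the costs of $\widehat x$ and $\widetilde x$. Define

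$$Z(F)=\sum_i\min\{d_i,\ \min_{j\in F}c_{ij}\},\qquad p_i=\sum_jw_j\widetilde x_{ij}.$$

Client $i$ is *covered* by $F$ if $c_{ij}\le d_i$ for some $j\in F$. Let $u(F)$ be the sum of $p_i$ over uncovered clients, so $u(\emptyset)\le rk$. The discarded assignments of $i$ cost at least $d_i$ per unit. Hence

$$\widetilde C+\epsilon\,(Z(\emptyset)-\widetilde C)\le\widehat C.\tag{2}$$

Let $z_i$ be the $i$th term of $Z(F)$. Then $\sum_j\widetilde y_j(z_i-c_{ij})_+\ge z_i-\sum_jc_{ij}\widetilde x_{ij}$. Also, the medians that cover $i$ have $\widetilde y$-mass at least 1. Summing over clients gives

$$
\begin{aligned}
\textstyle\sum_j\widetilde y_j\,(Z(F)-Z(F\cup\{j\}))&\ge Z(F)-\widetilde C,\\
\textstyle\sum_j\widetilde y_j\,(u(F)-u(F\cup\{j\}))&\ge u(F).
\end{aligned}\tag{3}
$$

**Lemma 1** *A set $F_0$ with $Z(F_0)\le\widehat C$, $u(F_0)\le\epsilon rk$, and $w(F_0)\le k\ln(2/\epsilon)+2W$ can be found deterministically in polynomial time.*

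*Proof:* Let

$$\Psi(F)=\frac{(Z(F)-\widetilde C)_+}{Z(\emptyset)-\widetilde C}+\frac{u(F)}{u(\emptyset)},$$

omitting the first term if its denominator is zero. Start from $F=\emptyset$, where $\Psi\le2$, and add medians until $\Psi\le\epsilon$.

While $Z(F)>\widetilde C$, add the median with the largest decrease per unit weight in $\Psi$, evaluated without the positive part. Afterwards, apply the same rule to $u$ alone. By (3) and $\sum_jw_j\widetilde y_j\le k$, adding $j$ multiplies $\Psi$ by at most $1-w_j/k\le e^{-w_j/k}$. The only possible exception is the step at which $Z$ first drops to $\widetilde C$ or below, and that step does not increase $\Psi$.

Apart from this step and the last one, the total weight added is at most $k\ln(2/\epsilon)$. The bound on $Z$ follows from (2). □

*Proof of Theorem 1:* Split each median $j$ according to the values $\widetilde x_{ij}$ of the clients not covered by $F_0$. This gives an exact fractional cover of these clients, of weight at most $k$ and with prices $p_i$. Apply Theorem 2 with

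$$L=\max\{2,\lceil\ln(\epsilon r)-\ln\ln\ln r\rceil\},$$

and add the resulting medians to $F_0$ to obtain $F$. Every client is now covered, so $\mathrm{cost}(F)=Z(F)\le Z(F_0)\le\widehat C$.

The last term in Theorem 2 is $O(k\ln\ln r/\ln L)=O(k)$. Therefore

$$\mathbb E\,w(F)\le k\bigl(\ln(2/\epsilon)+\ln(\epsilon r)-\ln\ln\ln r+O(1)\bigr)=(\rho(r)+O(1))W.$$

By Markov's inequality, $w(F)$ exceeds this bound by at most $W$ with probability $\Omega(1/\ln r)$. We keep the lightest of $O(\lceil\ln(1/\delta)\rceil\ln r)$ independent runs. □

### 2.2 Hardness Results

Trevisan [Tre] proved that, for some constant $C$ and all large $\Delta$, unweighted set cover with sets of size at most $\Delta$ is $\mathcal{NP}$-hard to approximate within $\ln\Delta-C\ln\ln\Delta$.

Encode such an instance with costs in $\{0,1\}$ and try every $s$. When $s$ is the optimal cover size, the optimal cost is zero and $n/s\le\Delta$. Thus, unless $\mathcal{NP}\subseteq\mathcal{BPP}$, the term $\ln\ln\ln(n/s)$ in Corollary 1 cannot be replaced by $(C+1)\ln\ln(n/s)$. This remains true if any finite loss in cost is allowed.

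### 2.3 The Fixed-Cost Median Problem

In this variant there is no budget, and the objective is $w(F)+\mathrm{cost}(F)$. Young [Yoa] obtained the following guarantee with $H_\Delta$ in place of $\rho(\Delta)+O(1)$.

**Theorem 3** *Let $\Delta\ge16$, and let $(\widehat x,\widehat y)$ be a fractional solution. A randomized polynomial-time algorithm outputs $F$ with*

$$\mathbb E\,\mathrm{cost}(F)\le\sum_{i,j}c_{ij}\widehat x_{ij},\qquad \mathbb E\,w(F)\le(\rho(\Delta)+O(1))\sum_jw_j\widehat y_j.$$

*Proof:* Take $W=\sum_jw_j\widehat y_j$ and $r=\min\{\Delta,\max\{n,16\}\}$. The assumption $w_j\le W$ was used only in Lemma 1, which we replace as follows. Add each median $j$ at Poisson rate $\widetilde y_j$ for time $\ln(1/\epsilon)$. By (3), the expectations of $Z-\widetilde C$ and $u$ end at no more than $\epsilon$ times their initial values. So the conclusions of Lemma 1 hold in expectation, and the rest of the argument is unchanged. □

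## 3 Approximate Set Cover

This section proves Theorem 2. For bounded $L$, independent sampling and patching suffice, so assume that $L$ exceeds a large absolute constant. Set

$$R=\lfloor L^{1/100}\rfloor,\quad\lambda=\ln R,\quad\zeta=R^{-2},\quad\tau=\zeta^{-2},\quad\kappa_0=R^{-85},\quad\kappa_1=R^{-21}.$$

To *sample* an object at rate $z$ means to choose it independently with probability $1-e^{-z}$. We describe the algorithm in real arithmetic. Its threshold tests tolerate constant-factor slack, so polynomial precision suffices.

### 3.1 Reduction to One Band of Weights

For a subfamily $\mathcal H$, write $y(\mathcal H)$ for its total mass. We say that $\mathcal H$ is *missed* if none of its sets is chosen.

**Theorem 4** *Consider sets with weights in $[1/R,1]$ and masses $y_S\le1$, and let $k=\sum_Sw_Sy_S$. Let $U$ be a set of elements with prices $p_v>0$. Suppose that, for each $v\in U$,*

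$$x_v:=\sum_{S\ni v}y_S\le1\qquad\text{and}\qquad\sum_{S\ni v,\ w_S\le4p_v}y_S\ge\frac34 .$$

*In randomized time polynomial in the input size and $L$, one can choose sets so that:*

1. *$U$ is covered;*
2. *each fixed subfamily $\mathcal H$ with $y(\mathcal H)\le1$ is missed with probability at most $e^{-Ly(\mathcal H)}$;*
3. *the expected weight is at most $(L+O(1))k+O(X_0)$, where $X_0=\lambda^{-1}\sum_{v\in U}p_ve^{-Lx_v}$.*

*Proof of Theorem 2 from Theorem 4:* Discard empty sets and sets of mass zero. Choose $\alpha$ uniformly in $[0,1)$, and group the sets by weight into the *bands* $[R^{b+\alpha},R^{b+1+\alpha})$, for $b\in\mathbb Z$.

Let $q_v\le p_v$ be the least weight of a set containing $v$. Call $v$ *regular* if $q_v$ and $4p_v$ lie in the same band, and call that band its *home*. A regular element lies in no set of a lower band. By Markov's inequality, its sets of weight at most $4p_v$ have mass at least $3/4$, and all of them are in its home.

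Process the nonempty bands from heaviest to lightest. In each band, rescale weights and prices, and apply Theorem 4 to the uncovered regular elements whose home it is. By property 2, a regular element with mass $x_v$ in its home is still uncovered on arrival there with probability at most $e^{-L(1-x_v)}$. In the original scale, the quantities $X_0$ of all bands therefore have expected sum at most $\lambda^{-1}e^{-L}\sum_vp_v$.

Finally, cover each remaining element by its lightest set. Given $\alpha$, an irregular element remains with probability at most $e^{-L}$. Element $v$ is irregular with probability at most $\lambda^{-1}\ln(4p_v/q_v)$. Since $q_v\ln(4p_v/q_v)\le2p_v$, this last step costs at most $2\lambda^{-1}e^{-L}\sum_vp_v$ in expectation. As $\lambda=\Theta(\ln L)$, the theorem follows. □

### 3.2 Definitions

We now work in the setting of Theorem 4. The *codegree* of two elements is $\kappa(u,v)=\sum_{S\ni u,v}y_S$. The elements are *near* if $\kappa(u,v)\ge\kappa_0$, and *mates* if $\kappa(u,v)\ge\kappa_1$. Mates are near, and every element is its own mate.

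The algorithm runs in rounds on a clock $t$. From now on, $U$ denotes the current set of elements not yet removed. An element is removed only when it is covered. At time $t$, element $v$ has *charge*

$$\pi_v(t)=\frac{p_v}{\lambda}\times\begin{cases}e^{-x_v(L-t)},&t\le L,\\ e^{t-L},&t\ge L.\end{cases}$$

Before every round we make *picks*: while some set has $\pi(S\cap U)>w_S$, choose it and remove its elements. We write $U(t)$ for the set left after the picks at time $t$. Each round thus starts with

$$\pi(S\cap U)\le w_S\le1\quad\text{for all }S.\tag{4}$$

The total charge of $U$ is initially $X_0$, and no round will increase it in expectation. A pick lowers it by more than the weight of the set picked. So all picks together have expected weight at most $X_0$.

We use four quantities. In the last three, the sum is over ordered pairs of elements of $U$, including $u=v$:

$$X=\sum_{v\in U}\pi_v,\qquad V=\sum\pi_u\pi_v\kappa(u,v)^2,$$

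$$P=\sum_{\kappa_0\le\kappa(u,v)\le\zeta^6}\pi_u\pi_v\kappa(u,v),\qquad N=\sum_{\kappa(u,v)\ge\kappa_0}\pi_u\pi_v\kappa(u,v).$$

The purpose of the first stage is to make $N$ small shortly before time $L$.

### 3.3 Rounding by Corrected Sampling

A round of the first stage lasts $3\tau$ time units. It draws one batch of sets independently, and then a second batch whose rates offset the fluctuations of the first.

**Lemma 2** *Assume (4). There is a polynomial-time random choice of sets with the following properties. Let $X'$ and $P'$ be the values of $X$ and $P$ after covered elements are removed and each $\pi_v$ is multiplied by $e^{3\tau x_v}$. Let $g=X-\mathbb EX'$.*

*(a) A subfamily $\mathcal H$ with $y(\mathcal H)\le1$ is missed with probability at most $e^{-3\tau y(\mathcal H)}$.*

*(b) $g\ge V/2$.*

*(c) $\mathbb EP'\le P+4000\zeta g$.*

*(d) The expected weight chosen is at most $3\tau k+28g$.*

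*Proof:* For functions on the family of sets, use the inner product $\langle f,h\rangle=\sum_Sy_Sf(S)h(S)$. A kernel $A$ acts by $(Af)(S)=\sum_{S'}A(S,S')y_{S'}f(S')$. Let $a_v$ be the indicator of the sets containing $v$, so that $\langle a_u,a_v\rangle=\kappa(u,v)$.

*The correction.* Put $Q(S,S')=\pi(S\cap S'\cap U)$. Then $\langle f,Qf\rangle=\sum_{v\in U}\pi_v\langle a_v,f\rangle^2$. By Cauchy–Schwarz and (4), $0\preceq Q\preceq I$.

Let $\omega_S=\sum_{S'}y_{S'}Q(S,S')^2$. We have $\omega_S\le1$ and $\sum_Sy_S\omega_S=V$. Call $S$ *heavy* if $\omega_S>\zeta^3$. The heavy sets have total mass at most $V/\zeta^3$. Let $Q_0$ be $Q$ with the heavy rows and columns set to zero, and define

$$\Pi=Q_0(Q_0+\zeta I)^{-1},\qquad\beta=(1-\zeta)\Pi+\zeta Q.$$

Then $0\preceq\beta\preceq I$, and the kernel of $\Pi$ vanishes on heavy rows and columns. Comparing diagonals in $\Pi\preceq Q_0/\zeta$ shows that all entries of $\Pi$ and $\beta$ are at most $1/\zeta$ in absolute value. Comparing diagonals in $\Pi^2\preceq Q_0^2/\zeta^2$, and using convexity, gives

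$$\sigma_S:=\sum_{S'}y_{S'}\beta(S,S')^2\le\min\{2\zeta,\ \omega_S/\zeta^2\}.\tag{5}$$

Draw independent Poisson variables $\xi_S$ with means $2\tau y_S$, and choose each $S$ with $\xi_S>0$. Then compute

$$f_S=\sum_{S'}\beta(S,S')(\xi_{S'}-2\tau y_{S'}),$$

and sample each $S$ at rate $y_S(\tau-f_S)_+$.

*The probability of a miss.* Let $h$ be the indicator of a subfamily $\mathcal H$ with $y(\mathcal H)\le2$. Put $b=\beta h$ and $q=\langle h,\beta h\rangle$. By (5), $|b(S)|\le2\sqrt\zeta\le0.1$. Also $\|b\|^2\le q$.

Given the first batch, the second misses $\mathcal H$ with probability at most

$$\exp\Bigl(-\tau y(\mathcal H)+\sum_Sb(S)(\xi_S-2\tau y_S)\Bigr).$$

Take the expectation of this over the event that $\xi_S=0$ throughout $\mathcal H$. Since $e^b-1-b\le0.52b^2$ for $|b|\le0.1$,

$$
\begin{aligned}
\Pr[\mathcal H\text{ missed}]&\le\exp\Bigl(-3\tau y(\mathcal H)-2\tau q+2\tau\sum_{S\notin\mathcal H}y_S\bigl(e^{b(S)}-1-b(S)\bigr)\Bigr)\\
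&\le\exp(-3\tau y(\mathcal H)-0.9\tau q).
\end{aligned}\tag{6}
$$

This proves (a).

*Single elements.* Let $\Gamma_{uv}=\langle a_u,\Pi a_v\rangle$. For $h=a_v$ we have

$$q=(1-\zeta)\Gamma_{vv}+\zeta\sum_u\pi_u\kappa(u,v)^2.$$

By (4), $\sum_u\pi_u\kappa(u,v)\le1$. Now use (6), the inequality $1-e^{-0.9z}\ge0.59\min\{1,z\}$, and $\tau\zeta\ge1$. The two terms of $q$ give, respectively,

$$g\ge\tfrac12\sum_v\pi_v\min\{1,\tau\Gamma_{vv}\}\qquad\text{and}\qquad g\ge V/2.\tag{7}$$

This proves (b).

*Pairs.* Consider a pair counted in $P$, and write $\kappa=\kappa(u,v)$. Apply (6) to $h=a_u+a_v-a_ua_v$, which has mass $x_u+x_v-\kappa$. In expectation, the contribution of the pair to $P$ is multiplied by at most $\exp(3\tau\kappa-0.9\tau q)$.

In the seminorm defined by $\Pi$, we have $\|a_u+a_v\|_\Pi^2\ge4\Gamma_{uv}$ and $\|a_ua_v\|_\Pi^2\le\kappa^2/\zeta\le\zeta^5\kappa$. If $\Gamma_{uv}\ge0.9\kappa$, then

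$$q\ge(1-\zeta)\bigl(\sqrt{3.6}-\zeta^{5/2}\bigr)^2\kappa\ge3.5\kappa,$$

and the multiplier is at most 1. Otherwise the multiplier is at most $e^{3\tau\kappa}\le1+4\tau\kappa$, so the expected increase is at most $4\tau\pi_u\pi_v\kappa^2$.

To sum these increases, let $a_v^0$ be $a_v$ set to zero on heavy sets. Let $\kappa'(u,v)$ be the mass of heavy sets containing $u$ and $v$. Then

$$\kappa-\Gamma_{uv}=\kappa'(u,v)+D_{uv},\qquad D_{uv}=\langle a_u^0,(I-\Pi)a_v^0\rangle .$$

When $\Gamma_{uv}<0.9\kappa$, one of these two terms exceeds $\kappa/20$.

If $\kappa'>\kappa/20$, then $\kappa^2\le20\zeta^6\kappa'$. By (4), $\sum\pi_u\pi_v\kappa'(u,v)$ is at most the mass of the heavy sets. Such pairs therefore add at most $80\tau\zeta^3V=80\zeta V\le160\zeta g$.

For the other pairs, note that $(I-\Pi)Q_0(I-\Pi)\preceq\zeta\Pi$. Evaluating this at $a_v^0$ gives $\sum_u\pi_uD_{uv}^2\le\zeta\Gamma_{vv}$. For fixed $v$, the sum of $\pi_u\kappa^2$ over these pairs is thus at most $\min\{\zeta^6,400\zeta\Gamma_{vv}\}$. They add at most

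$$1600\zeta\sum_v\pi_v\min\{1,\tau\Gamma_{vv}\}\le3200\zeta g,$$

by (7). This proves (c).

*Weight.* Since $\mathbb Ef_S=0$ and $w_S\le1$, the expected weight is at most $3\tau k+\sum_Sy_S\,\mathbb E(f_S-\tau)_+$. The variance of $f_S$ is $2\tau\sigma_S$, and its fourth cumulant is at most $2\tau\sigma_S/\zeta^2$. Hence $\mathbb Ef_S^4\le14\tau^2\sigma_S$. By (5),

$$\mathbb E(f_S-\tau)_+\le\mathbb Ef_S^4/\tau^3\le14\omega_S.$$

The extra weight is at most $14V\le28g$, which proves (d). □

Let $H=\lfloor L/3\tau\rfloor$ and $K=\zeta^{-7}$. Choose $h^*$ uniformly from $\{H-K,\dots,H-1\}$. The first stage consists of $h^*$ rounds of Lemma 2 and ends at time $t_0=3\tau h^*$.

**Lemma 3** *Given $h^*$, these rounds have expected weight at most $t_0k+28X_0$. Averaged also over $h^*$, the value of $N$ on $U(t_0)$ has expectation $O(\zeta X_0)$.*

*Proof:* Imagine running all $H$ rounds, numbered from 0. A subscript $h$ refers to the start of round $h$, after its picks. The decreases in $X$ telescope, so $\sum_h\mathbb Eg_h\le X_0$. This gives the weight bound, and also $\sum_h\mathbb EV_h\le2X_0$.

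Some fixed $h_0<H-K$ therefore has $\mathbb EV_{h_0}\le10\tau X_0/L$. For this round,

$$\mathbb EP_{h_0}\le\mathbb EV_{h_0}/\kappa_0\le\zeta X_0.$$

Picks do not increase $P$, so Lemma 2(c) gives $\mathbb EP_{h^*}\le4001\zeta X_0$. Moreover $\mathbb EV_{h^*}\le2X_0/K$. The claim follows from $N\le P+V/\zeta^6$. □

### 3.4 Rounding by Reweighting

The second stage starts at time $t_0$ and uses rounds of length 1. In a round with $t<L$, sample each set at rate $y_S$ and remove the covered elements. In a round with $t\ge L$, solve the linear program

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_Sw_Sz_S+\sum_{v\in U(t)}4p_vz_v\\
\text{subject to}\quad&\textstyle\sum_{S\ni v}z_S+z_v\ge1,\qquad v\in U(t),\\
&0\le z_S\le Ry_S,\quad z_v\ge0.
\end{aligned}\tag{8}
$$

The variable $z_v$ stands for the singleton part $\{v\}$ of some set of weight at most $4p_v$. Split the solution into an exact cover, and sample each part at rate equal to its mass. Remove only the elements of the sampled parts. The expected weight of this round is at most the value of (8).

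Once $e^{t-L}>4\lambda$, the picks remove every element. The second stage therefore has at most $T=R^{19}$ rounds. Regard the sets in rounds with $t<L$ as parts too. Then every round has two properties.

- **(P1)** The parts containing $v\in U(t)$ have total rate $\ln(\pi_v(t+1)/\pi_v(t))\le1$.
- **(P2)** The parts containing two distinct elements $u,v$ have total rate at most $R\kappa(u,v)$.

In particular, (P1) shows that a round preserves expected charge.

**Lemma 4** *There is an absolute constant $a_0\ge1$ with the following property. Let $t^*\ge L$, and suppose that $a=e^{t^*-L}/4$ lies in $[a_0,\lambda]$. Condition on the state at time $t_0$, where the quantities of Section 3.2 have values $X$ and $N$. Then the expected value of (8) at time $t^*$ is at most*

$$\frac{22k}{\sqrt a}+\frac{16\lambda^3RN+X}{a}.$$

The proof occupies Sections 3.5 and 3.6. First we show that it completes the argument.

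*Proof of Theorem 4:* Property 1 holds because all elements are eventually removed. Property 2 follows from Lemma 2(a) and the rounds with $t_0\le t<L$.

The picks and the rounds before time $L$ have expected weight at most $Lk+O(X_0)$. There are $O(1)$ later rounds with $a<a_0$, and in each of them $z_S=\frac43y_S$ is feasible for (8). The bounds of Lemma 4 for the remaining rounds form geometric series. By Lemma 3, their expected sum is $O(k+\lambda^3R\zeta X_0+X_0)=O(k+X_0)$. □

### 3.5 Bounding the Cost

We construct a solution of (8) at time $t^*$. The construction is used only in the analysis. Put

$$\theta=a/\lambda,\qquad\ell=\lfloor\lambda/\sqrt a\rfloor,\qquad\Theta=50\ell\theta.$$

Then $\theta\ge1/\lambda$, $2\le\ell\le\lambda$, and $\sqrt a/2\le\ell\theta\le\sqrt a$. Choose $a_0$ so that $\ln(136\sqrt a)\le\sqrt a/2$ for all $a\ge a_0$. This ensures

$$(e\Theta)^\ell\le\sqrt R.\tag{9}$$

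For each set $S$, we follow a separate system of *stakes* $m(v)$ on $S\cap U(t_0)$. Initially $m(v)=\pi_v(t_0)/w_S$. An extra symbol $\star$ has a fixed stake that brings the initial total to 1, which is possible by (4). This symbol is neither near to nor a mate of anything, including itself. In terms of the initial stakes, define

$$\nu_{S,v}=\sum_{u\text{ near }v}m(u),\qquad\nu_S=\sum_vm(v)\,\nu_{S,v}.$$

Call $S$ *clean* if $\nu_S<\lambda^{-2}$. Only clean sets will be used.

All elements of $S\cap U(t_0)$ start out *active*. If a round removes an active element, its stake becomes zero and it ceases to be active. Otherwise its stake becomes $\pi_v(t+1)/w_S$. An active element may also become *frozen*. Its stake then never changes again, even if the element is later removed.

Let $M$ be the total stake, including that of $\star$. After each round and the picks that follow it, apply these rules in order.

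1. Freeze the active elements that were removed by picks.
2. While a *core* exists, freeze it. A core is a nonempty set $C$ of active elements such that, for each $v\in C$, the mates of $v$ that are frozen or in $C$ have total stake at least $\theta$.
3. If $M>\Theta$, freeze all active elements and call $S$ *halted*.

Stakes grow by a factor of at most $e$ per round, so $M\le e\Theta$ always. A clean set has no core at time $t_0$, since a core would force $\nu_S\ge\theta^2$.

A sequence of elements of $S\cap U(t_0)$ and copies of $\star$ is *admissible* if no two positions hold mates. Its *value* is the product of the stakes of its entries. Let $G_q$ be the total value of the admissible sequences of length $q$. Initially $G_q\le1$. By (9), $G_q\le M^q\le\sqrt R$ at all times when $q\le\ell$.

**Lemma 5** *Let $S$ be clean.*

*(a) The value of a fixed admissible sequence of length at most $2\ell$ is a submartingale. Its expectation at time $t^*$ is at most twice its initial value.*

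*(b) If $S$ is halted, then $G_{\ell-1}\le(16/\Theta)\,G_{2\ell}$.*

*Proof:* (a) The active entries are distinct and have pairwise codegrees below $\kappa_1$. Consider the total rate of the parts that contain at least one of them. It is at most the sum of their individual rates. By (P2), it is at least that sum minus $2\lambda^2R\kappa_1$.

By (P1), each round therefore multiplies the expected value by a factor between 1 and $\exp(2\lambda^2R\kappa_1)$. Freezing changes no stake. Finally, $\exp(2\lambda^2R\kappa_1T)\le2$.

(b) We claim that the active and frozen elements can always be ordered as follows: for each $v$, the mates of $v$ at or after its position have total stake at most $e\theta$.

Before a round there is no core. Thus some active element has mates of total stake less than $\theta$ among the active and frozen elements. List it first, delete it, and repeat with the remaining active elements. Then append the frozen elements, in the order inherited from the previous round. The round multiplies stakes by at most $e$ and leaves frozen stakes unchanged. The order therefore has the claimed property after the round, and freezing preserves it.

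It follows that $\sum_{u,v\text{ mates}}m(u)m(v)\le2e\theta M$. Let $q=2\ell$, and draw $2q$ entries independently with probabilities $m(\cdot)/M$. Since $M>50\ell\theta$, the expected number of pairs of positions holding mates is at most $4eq^2\theta/M\le q/2$.

With probability at least $1/2$, there are at most $q$ such pairs. Deleting one position from each then leaves an admissible subsequence of length $q$. By a union bound over the choices of positions,

$$G_q/M^q\ge\frac1{2\binom{2q}{q}}\ge4^{-q}.$$

Hence $G_{\ell-1}\le M^\ell\le(16/M)^\ell G_{2\ell}\le(16/\Theta)G_{2\ell}$, where we used $M>\Theta\ge16$. □

Using the stakes of $S$ at time $t^*$, define

$$z_S=4y_S\left(\frac{G_\ell}{\ell\theta}+\mathbf 1[S\text{ halted}]\;G_{\ell-1}\right)$$

for clean $S$, and $z_S=0$ otherwise. Then $z_S\le8\sqrt R\,y_S\le Ry_S$. By Lemma 5,

$$\mathbb E\sum_Sw_Sz_S\le4k\left(\frac2{\ell\theta}+\frac{32}\Theta\right)\le\frac{22k}{\sqrt a}.\tag{10}$$

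### 3.6 Bounding the Coverage

Fix $v\in U(t_0)$. Let $\mathcal S_v$ consist of the clean sets $S\ni v$ with $w_S\le4p_v$. Let $G^{S,v}$ be the part of $G_{\ell-1}$ that comes from sequences with no entry near $v$, and put

$$Y_v(t)=\sum_{S\in\mathcal S_v}y_S\,G^{S,v}(t).$$

**Lemma 6** *If $v\in U(t^*)$ and $Y_v(t^*)\ge1/2$, then $\sum_{S\ni v}z_S\ge1$.*

*Proof:* If $S\in\mathcal S_v$ is halted, then $z_S\ge4y_SG^{S,v}$.

Suppose that $S$ is not halted. Were $v$ still active at time $t^*$, its stake would be $\pi_v(t^*)/w_S\ge\theta$, and $\{v\}$ would be a core. So $v$ was frozen by rule 2, and its mates have total stake at least $\theta$.

Take a sequence counted in $G^{S,v}$ and a mate $u$ of $v$. Insert $u$ in any of the $\ell$ positions. The result is admissible unless the sequence contains a mate $u'$ of $u$. Different choices give different results, because $u$ is the only entry near $v$. The sequences that contain a given $u'$ have total value at most $\ell\sqrt R\,m(u')$. Since $\ell/\theta\le\lambda^2$, we obtain

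$$\frac{G_\ell}{\ell\theta}\ge G^{S,v}-\lambda^2\sqrt R\sum_{u,u'}m(u)m(u').\tag{11}$$

The sum is over $u,u'\in S$ such that $u$ is a mate of $v$, $u'$ is a mate of $u$, and $u'$ is not near $v$.

To bound the error term, define

$$\bar\pi(u)=e\sum_{t_0\le t<t^*}\pi_u(t)\,\mathbf 1[u\in U(t)].$$

In every set, the stake of $u$ at time $t^*$ is at most $R\bar\pi(u)$. By (4), $\bar\pi(S)\le eT$ for every $S$. Consequently $\sum_u\kappa(u,v')\bar\pi(u)\le eT$ for every element $v'$, and the mates of $v'$ have total $\bar\pi$ at most $eT/\kappa_1$.

The sets containing both $v$ and $u'$ have mass less than $\kappa_0$. Multiplying the error term in (11) by $y_S$ and summing over $S$ thus gives at most

$$\lambda^2R^{5/2}(eT/\kappa_1)^2\kappa_0=e^2\lambda^2R^{-5/2}\le\tfrac14.$$

Hence $\sum_{S\ni v}z_S\ge4(Y_v(t^*)-\frac14)\ge1$. □

**Lemma 7** *$\Pr[Y_v(t^*)<Y_v(t_0)-1/8]\le\exp(-R^{29})$.*

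*Proof:* Condition on the past at the start of a round. Then $Y_v(t+1)$ is a function of the independent indicators of the parts. Changing the indicator of a part $A$ changes it by at most

$$d_A=e\lambda\sqrt R\sum_{\substack{u\in A\cap U(t)\\ u\text{ not near }v}}\ \sum_{S\ni u,v}\frac{y_S\,\pi_u(t)}{w_S}.$$

Each part lies in a set, so (4) gives $d_A\le R^2\kappa_0$. By (P1) and (4),

$$\sum_A\mathrm{rate}(A)\,d_A\le e\lambda\sqrt R\le R.$$

Expose the indicators one at a time. The martingale increment for $A$ has absolute value at most $d_A$ and conditional variance at most $\mathrm{rate}(A)\,d_A^2$. These variance bounds sum to at most $R^3\kappa_0$. By Lemma 5(a), the conditional mean of $Y_v(t+1)$ is at least $Y_v(t)$.

Take $\eta=R^{30}$, so that $\eta d_A\le1$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ to each increment in each round gives

$$\mathbb E\exp\bigl(-\eta(Y_v(t^*)-Y_v(t_0))\bigr)\le\exp(\eta^2TR^3\kappa_0)\le2.$$

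Markov's inequality finishes the proof. □

*Proof of Lemma 4:* Set $z_v=1$ for each $v\in U(t^*)$ with $Y_v(t^*)<1/2$, and $z_v=0$ otherwise. By Lemma 6, we now have a feasible solution of (8). In view of (10), it remains to bound the cost of these singletons.

The initial stakes in a clean set form a probability distribution. A union bound gives $G^{S,v}(t_0)\ge1-\lambda\nu_{S,v}-\lambda^2\nu_S$. For a set that is not clean, the right side is nonpositive. Therefore

$$Y_v(t_0)\ge\frac34-\phi_v,\qquad\text{where}\quad\phi_v=\sum_{S\ni v}y_S(\lambda\nu_{S,v}+\lambda^2\nu_S).$$

Since $N=\sum_Sy_Sw_S^2\nu_S$ and $w_S\ge1/R$, (4) gives

$$\sum_v\pi_v(t_0)\phi_v\le2\lambda^2\sum_Sy_Sw_S\nu_S\le2\lambda^2RN.$$

The elements with $\phi_v>1/8$ thus have total charge at most $16\lambda^2RN$ at time $t_0$. By (P1), the expected charge of those remaining at time $t^*$ is no larger. A singleton costs $4p_v=\pi_v(t^*)/\theta$, so these elements contribute at most $16\lambda^3RN/a$.

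Any other element needs a singleton with probability at most $\exp(-R^{29})$, by Lemma 7. Since $p_v\le\lambda e^T\pi_v(t_0)$, these elements contribute at most

$$4\lambda\exp(T-R^{29})\,X\le X/\lambda\le X/a.$$

This proves Lemma 4, and with it Theorems 4, 2, 1, and 3. □

## 4 Conclusions

The non-metric median problems can be solved with no loss in cost and with a packing violation below the greedy set cover bound by an unbounded amount, even when medians have arbitrary positive weights. The gain over the greedy bound is asymptotic. We have not optimized the additive constant, and the gain appears only for very large $r$.

Two questions remain. Our algorithm subtracts $\ln\ln\ln r$ from $\ln r$, while the hardness result of Section 2.2 only rules out subtracting a large multiple of $\ln\ln r$. Which order is correct? Also, Phase 2 is deterministic but Phase 3 is not, and we do not know a deterministic polynomial-time algorithm with the same guarantee.

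## References

[ABK] N. Alon, B. Bollobás, J. H. Kim, and V. H. Vu, "Economical Covers with Geometric Applications," *Proceedings of the London Mathematical Society* 86 (2003), 273–301.

[CKN] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental Medians via Online Bidding," *Algorithmica* 50 (2008), 455–478.

[Chv] V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem," *Mathematics of Operations Research* 4 (1979), 233–235.

[FuY] M. Fürer and H. Yu, "Packing-Based Approximation Algorithm for the $k$-Set Cover Problem," in *Proceedings of ISAAC*, 2011, 484–493.

[GLL] A. Gupta, E. Lee, and J. Li, "A Local Search-Based Approach for Set Covering," arXiv:2211.04444, 2022.

[Joh] D. S. Johnson, "Approximation Algorithms for Combinatorial Problems," *Journal of Computer and System Sciences* 9 (1974), 256–278.

[Kah] J. Kahn, "A Linear Programming Perspective on the Frankl–Rödl–Pippenger Theorem," *Random Structures and Algorithms* 8 (1996), 149–157.

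[LiV] J.-H. Lin and J. S. Vitter, "ϵ-Approximations with Minimum Packing Constraint Violation," in *Proceedings of the 24th ACM Symposium on Theory of Computing*, 1992, 771–782. Full version: Technical Report CS-92-29, Brown University.

[Lov] L. Lovász, "On the Ratio of Optimal Integral and Fractional Covers," *Discrete Mathematics* 13 (1975), 383–390.

[Sla] P. Slavík, "A Tight Analysis of the Greedy Algorithm for Set Cover," *Journal of Algorithms* 25 (1997), 237–254.

[Tre] L. Trevisan, "Non-Approximability Results for Optimization Problems on Bounded Degree Instances," in *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001, 453–461.

[Yoa] N. E. Young, "K-Medians, Facility Location, and the Chernoff-Wald Bound," in *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, 2000, 86–95.

[Yob] N. E. Young, "An Improved Approximation Algorithm for $k$-Median," arXiv:2511.12230, 2025.
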